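\documentclass[aps,pre,10pt,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\avgL}{\langle\mathcal{L}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Which balanced stochastic block model is hardest to detect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average detectability $\avgL$ of Young \emph{et al.} sorts the parameters of the stochastic block model (SBM) into equivalence classes.
We ask which member of a class is hardest for an observer who does not know the partition.
For a fixed number $q$ of equiprobable blocks, in the limit of large size $n$ and large degree, we prove that no model has a higher information-theoretic detectability limit than the symmetric SBM.
A model ties with it exactly when its blocks have equal degrees and its $q-1$ nontrivial eigenvalues have equal moduli.
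Among general modular graphs, these are the symmetric block designs.
The proof rests on showing that the known matrix variational formula for the mutual information has a largest maximizer, which inherits every symmetry of the model.
In the same limit, this establishes the one-parameter formula predicted for the symmetric SBM, and shows that block-transitive models are undetectable below $\avgL=1/2n$.
The symmetric SBM can fail to be hardest at bounded degree.
For suitable large $q$ and degrees of order $\log q$, a model built on a projective space remains undetectable at almost twice a value of $\avgL$ that makes the symmetric SBM detectable.
\end{abstract}

\maketitle

\section{Introduction}

The stochastic block model (SBM) \cite{Holland} describes communities, multipartite structures, and many other patterns with a single matrix of connection probabilities.
When this matrix is too close to uniform, no algorithm can find a partition correlated with the planted one \cite{Decelle,Abbe}.
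Most of what is known about this detectability limit concerns the symmetric SBM (SSBM), which has one probability within blocks and another between them.

Young \emph{et al.}\ \cite{Young} put all patterns on a common scale.
Their average detectability $\avgL$ is the mean log-likelihood ratio, per pair of nodes, of the model against a random graph of equal density.
Its level sets form large equivalence classes, since $\avgL$ ignores how the probabilities are arranged in the matrix.
They tested this scale on the two-block SSBM, where they located the transition at $\avgL=1/2n$.
They chose that ensemble because it is conjectured to be the hardest one, a conjecture they attribute to Ref.~\cite{Decelle}.

The word ``hardest'' needs a normalization, and the equivalence classes supply one.
The ratio $\avgL$ is computed with the partition in hand, and hiding the partition may cost some models more than others.
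\emph{Among the models with $q$ equal blocks and a given $\avgL$, which is the hardest to detect?}

At large degree, the mutual information between network and partition is known.
It was found for two blocks in Ref.~\cite{DAM}.
For more blocks it is an optimization over overlap \emph{matrices} \cite{LM,RMV,Reeves,CMX}, which is not concave.
Lesieur, Krzakala, and Zdeborov\'a reduced it to one dimension for the SSBM by assuming that the optimal overlap treats all blocks alike \cite{LKZ}.
A reduction of this kind has been proved for signals with independent coordinates \cite{BKR}, but block labels are not of that form, and we know of no proof of the ansatz for general $q$.
The limit of the SSBM is known to be the Kesten-Stigum (KS) bound for $q\le4$ at large degree \cite{DAM,MSS}, and its Gaussian analog is known to leading order as $q\to\infty$ \cite{BMVVX}.
For $q\ge5$ the transition occurs below the KS bound \cite{LKZ}, so comparing KS bounds cannot answer our question.

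In this paper we answer it in the large-degree limit, for every $q$, and show that the answer can change at bounded degree.
All our results concern equiprobable blocks and $n\to\infty$.
Section~\ref{sec:model} recalls the model and the variational formula.
In Sec.~\ref{sec:symmetry} we prove that the optimal overlap can be chosen symmetric.
In Sec.~\ref{sec:hardest} we find all the hardest models and interpret the value $1/2n$.
Section~\ref{sec:case} treats general modular graphs, including the counterexample at bounded degree, and Sec.~\ref{sec:conclusion} lists open problems.
Two appendices contain the passage to Gaussian noise and the remaining proofs.

\section{Stochastic block model}
\label{sec:model}

\subsection{Definition of the model}

Each of $n$ nodes receives an independent uniform label $\sigma_i\in\{1,\dots,q\}$, with $q\ge2$.
(Ref.~\cite{Young} fixes the block sizes instead.)
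Given the labels, each pair $i<j$ is independently an edge of $G$ with probability $p_{\sigma_i\sigma_j}$.
Any nonuniform density matrix with mean entry $\rho$ can be written as
\begin{equation}
\label{eq:model}
p_{rs}=\rho+\sqrt{\lambda\rho(1-\rho)/n}\;qM_{rs},
\end{equation}
where $\lambda>0$ and $M$ is symmetric, with $\sum_{rs}M_{rs}=0$ and $\tr M^2=1$.
We call $M$ the \emph{shape} of the model.

Except in Sec.~\ref{sec:sparse}, we work in the \emph{large-degree limit}: $q$, $M$, and $\lambda$ are fixed, $n\to\infty$, and $n\rho(1-\rho)\to\infty$.
With $h$ the binary entropy in nats, a Taylor expansion gives
\begin{equation}
\avgL=h(\rho)-\frac1{q^2}\sum_{r,s}h(p_{rs})=\frac{\lambda+o(1)}{2n}.
\end{equation}
An equivalence class thus consists of all shapes at a fixed $\lambda$.

Let $u=\mathbf 1/\sqrt q$ and $\Pi=I-uu^\T$.
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $A\preceq B$ when $B-A$ is positive semidefinite.
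The SSBM has shape $\pm M_0$, with $M_0=\Pi/\sqrt{q-1}$.
A shape is \emph{regular} if $Mu=0$, that is, if all blocks have the same mean degree.
It is \emph{flat} if
\begin{equation}
M^2=\Pi/(q-1).
\end{equation}
Equivalently, it is regular and its eigenvalues on $u^\perp$ have equal moduli.

\subsection{Detectability}

For an estimate $\tau$ of the labels, possibly randomized, let $\Omega_{rs}$ be the fraction of nodes with $\sigma_i=r$ and $\tau_i=s$.
The matrix $\Pi\Omega$ vanishes when every inferred block is an even mixture of the planted ones.
The model is \emph{detectable} if some estimator achieves $\liminf\E\|\Pi\Omega\|_F>0$.
Running time is unrestricted.

Let $\mathbb P$ be the law of $G$ with the labels averaged out, and $\mathbb Q$ the Erd\H os-R\'enyi law of density $\rho$.
The evidence per node available to the observer is
\begin{equation}
\label{eq:Kn}
K_n=\frac{D(\mathbb P\|\mathbb Q)}{n}=\frac{n-1}{2}\avgL-\frac{I(\sigma;G)}{n}.
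\end{equation}
Its limit $K(M,\lambda)$ is given by Eq.~\eqref{eq:var} below, which shows that it is continuous and nondecreasing in $\lambda$.
Since $I(\sigma;G)\le n\log q$,
\begin{equation}
\label{eq:entropy}
K(M,\lambda)\ge(\lambda/4-\log q)_+ .
\end{equation}
We set $\lambda_c(M)=\max\{\lambda\ge0:K(M,\lambda)=0\}$.
This is the detectability limit, by the following statement.
It is of a familiar kind \cite{DAM,RMV}, and we prove it in Appendix~\ref{app:threshold}.

\begin{prop}
\label{prop:threshold}
In the large-degree limit, the model is detectable if $\lambda>\lambda_c(M)$ and undetectable if $\lambda<\lambda_c(M)$.
\end{prop}

\subsection{Variational formula}

Encode label $r$ by $x_r=\sqrt q\,e_r\in\mathbb R^q$.
For a matrix $S\succeq0$, consider the auxiliary observations
\begin{equation}
y^S_i=S^{1/2}x_{\sigma_i}+z_i,
\end{equation}
where the $z_i$ are independent standard Gaussian vectors.
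Observing $y^A$ and $y^B$ with independent noises gives the same information on $\sigma$ as observing $y^{A+B}$.

Let $\iota(S)=I(\sigma_1;y_1^S)$, and let $C$ be the covariance of $x_{\sigma_1}$ given $y_1^S$.
Along any segment $S+tA$ of positive semidefinite matrices, one has \cite{PP}
\begin{equation}
\label{eq:deriv}
\frac{d\iota}{dt}=\frac12\E\tr(CA),\qquad
\frac{d^2\iota}{dt^2}=-\frac12\E\tr(CACA).
\end{equation}
Here $Cu=0$, and $C$ is positive definite on $u^\perp$ because every label has positive posterior probability.
Hence $\iota$ is concave, and strictly concave on the matrices with $Su=0$.
For $R\succeq0$, define
\begin{equation}
\label{eq:Phi}
\Phi(R)=\sup_{S\succeq0}\Big\{\iota(S)-\tfrac12\tr[S(I-R)]\Big\}.
\end{equation}
This function is nonnegative, convex, and lower semicontinuous.
It is finite exactly when $R\preceq I$.

Let $K_n[S]$ be the divergence per node between the law of $(G,y^S)$ and the product of $\mathbb Q$ with the law of the noise:
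\begin{equation}
\label{eq:KnS}
K_n[S]=\frac{n-1}{2}\avgL+\frac{\tr S}{2}-\frac{I(\sigma;G,y^S)}{n}.
\end{equation}
The theorem of Reeves \cite{Reeves} and of Chen, Mourrat, and Xia \cite{CMX}, stated in Appendix~\ref{app:gauss}, implies that $K_n[S]$ converges to
\begin{subequations}
\label{eq:var}
\begin{align}
K[S]&=\max_{0\preceq R\preceq I}\Big\{F(R)+\tfrac12\tr(SR)\Big\},\\
F(R)&=\frac\lambda4\tr(MRMR)-\Phi(R).
\end{align}
\end{subequations}
In particular, $K(M,\lambda)=\max F$.
The matrix $R$ is called the overlap.

Convenient trial overlaps are $R(S)=I-\E C$, which satisfy $0\preceq R(S)\preceq I$.
For $R=R(S)$, the concave function in Eq.~\eqref{eq:Phi} is stationary at $S$, so
\begin{equation}
\label{eq:trial}
\Phi(R(S))=\iota(S)-\tfrac12\tr[S(I-R(S))].
\end{equation}
At $S=0$ we have $C=\Pi$.
Thus, for fixed $S\succeq0$ with $Su=0$, Eqs.~\eqref{eq:deriv} and \eqref{eq:trial} give, as $t\downarrow0$,
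\begin{equation}
\label{eq:small}
\begin{aligned}
R(tS)&=uu^\T+tS+o(t),\\
\Phi(R(tS))&=\tfrac14t^2\tr S^2+o(t^2).
\end{aligned}
\end{equation}

Two known facts follow.
First, $F(R(t\Pi))=\lambda t|Mu|^2/2+o(t)$, so $\lambda_c(M)=0$ unless $M$ is regular.
Second, let $M$ be regular and let $v\perp u$ be a unit eigenvector with eigenvalue $\pm\|M\|$.
Then $F(R(tvv^\T))=(\lambda\|M\|^2-1)t^2/4+o(t^2)$, which gives the KS bound
\begin{equation}
\label{eq:KS}
\lambda_c(M)\le\|M\|^{-2}.
\end{equation}

\section{Symmetry of the optimal overlap}
\label{sec:symmetry}

\subsection{A largest maximizer}

The function $F$ has the symmetries of $M$, but a symmetric function need not have a symmetric maximizer.
In the SSBM, for example, the best overlap could conceivably resolve a few blocks and leave the others mixed.
Averaging over permutations does not exclude this, because $F$ is not concave.

We use instead a standard property of the finite network: conditionally independent observations have diminishing returns \cite{KG}.

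\begin{thm}
\label{thm:largest}
For every shape $M$ and every $\lambda$, the set $\mathcal R$ of maximizers of $F$ has an element $R^*$ such that $R\preceq R^*$ for all $R\in\mathcal R$.
This element commutes with every permutation matrix that commutes with $M$.
\end{thm}

\begin{proof}
The set $\mathcal R$ is compact and nonempty, since $F$ is upper semicontinuous.
We first check that, for $A\succeq0$,
\begin{equation}
\label{eq:danskin}
f(A):=\lim_{t\downarrow0}\frac{K[tA]-K[0]}{t}=\frac12\max_{R\in\mathcal R}\tr(AR).
\end{equation}
Inserting any $R\in\mathcal R$ in Eq.~\eqref{eq:var} bounds the quotient from below.
If $R_t$ attains $K[tA]$, the quotient is at most $\tr(AR_t)/2$.
Moreover $F(R_t)\to K[0]$, so all limit points of $R_t$ lie in $\mathcal R$.
This proves Eq.~\eqref{eq:danskin}.

Now take $A,B\succeq0$.
The noise in $y^B$ is independent of $(\sigma,G,y^A)$, and conditioning reduces the differential entropy of $y^B$.
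Therefore
\begin{equation*}
I(\sigma;y^B\mid G,y^A)\le I(\sigma;y^B\mid G).
\end{equation*}
By Eq.~\eqref{eq:KnS}, this reads
\begin{equation*}
K_n[A+B]-K_n[A]\ge K_n[B]-K_n[0].
\end{equation*}
Let $n\to\infty$, replace $(A,B)$ by $(tA,tB)$, and let $t\downarrow0$.
We obtain $f(A)+f(B)\le f(A+B)$.

Choose $R^*\in\mathcal R$ of largest trace.
For any unit vector $v$ and any $R\in\mathcal R$,
\begin{align*}
v^\T Rv+\tr[(I-vv^\T)R^*]&\le2f(vv^\T)+2f(I-vv^\T)\\
&\le2f(I)=\tr R^*.
\end{align*}
Hence $v^\T Rv\le v^\T R^*v$, that is, $R\preceq R^*$.

Conjugation by a permutation that commutes with $M$ preserves both $F$ and the order $\preceq$.
It therefore fixes the largest maximizer.
\end{proof}

\subsection{Compact form for the symmetric model}

Put $S_a=a\Pi/(q-1)$ and $\psi(a)=a/2-\iota(S_a)$, for $a\ge0$.
Explicitly, with $\kappa=qa/(q-1)$ and independent standard Gaussian variables $g_r$,
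\begin{equation}
\label{eq:simplex}
\iota(S_a)=\log q-\E\log\Big[1+\sum_{r=2}^qe^{-\kappa+\sqrt\kappa(g_r-g_1)}\Big].
\end{equation}
Define
\begin{equation}
\label{eq:Kq}
K_q(\lambda)=\max_{a\ge0}\Big\{\psi(a)-\frac{a^2}{4\lambda}\Big\},\quad
\lambda_q=\inf_{a>0}\frac{a^2}{4\psi(a)}.
\end{equation}
Then $K_q(\lambda)>0$ exactly when $\lambda>\lambda_q$.
The ratio that defines $\lambda_q$ is continuous and positive.
It tends to $q-1$ as $a\to0$, by Eq.~\eqref{eq:deriv}, and to infinity as $a\to\infty$.
Hence $0<\lambda_q\le q-1$, and the infimum is attained if $\lambda_q<q-1$.

We now try the symmetric overlap on an \emph{arbitrary} shape.
By symmetry and Eqs.~\eqref{eq:deriv} and \eqref{eq:trial},
\begin{equation}
R(S_a)=uu^\T+m\Pi=:R_m,\quad \Phi(R_m)=\frac{ma}2-\psi(a),
\end{equation}
where $m=2\psi'(a)$ lies in $(0,1)$ for $a>0$.
Since $u^\T Mu=0$ and $\tr M^2=1$,
\begin{equation}
\label{eq:key}
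\tr(MR_mMR_m)=m^2+2m(1-m)|Mu|^2.
\end{equation}
For regular shapes, then, this overlap sees the model only through $\avgL$.
For all shapes and all $a\ge0$ we get
\begin{equation}
\label{eq:chain}
\begin{aligned}
K(M,\lambda)\ge F(R_m)&\ge\frac{\lambda m^2}4-\frac{ma}2+\psi(a)\\
&\ge\psi(a)-\frac{a^2}{4\lambda}.
\end{aligned}
\end{equation}

Theorem~\ref{thm:largest} shows that nothing is lost for the SSBM, which confirms the ansatz of Ref.~\cite{LKZ}.

\begin{cor}
\label{cor:ssbm}
$K(\pm M_0,\lambda)=K_q(\lambda)$ for all $q$ and $\lambda$.
\end{cor}

\begin{proof}
Equation~\eqref{eq:chain} gives one inequality.
For the other, $R^*$ commutes with all permutations, so $\Pi R^*\Pi=m\Pi$ for some $m\ge0$.
Taking $S=S_a$ in Eq.~\eqref{eq:Phi} yields $\Phi(R^*)\ge ma/2-\psi(a)$.
With $a=\lambda m$, we find $F(R^*)\le\psi(a)-a^2/4\lambda$.
\end{proof}

\section{The hardest models of a class}
\label{sec:hardest}

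\subsection{Flat shapes}

We can now answer the question of the introduction.

\begin{thm}
\label{thm:hardest}
Consider $q$ equiprobable blocks in the large-degree limit.
\begin{enumerate}
\item[(i)] Every shape satisfies $K(M,\lambda)\ge K_q(\lambda)$ and $\lambda_c(M)\le\lambda_q$.
\item[(ii)] If $M$ is flat, then $K(M,\lambda)=K_q(\lambda)$ for all $\lambda$, and $\lambda_c(M)=\lambda_q$.
\item[(iii)] If $M$ is not flat, then $K(M,\lambda)>K_q(\lambda)$ for all $\lambda\ge\lambda_q$, and $\lambda_c(M)<\lambda_q$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Eq.~\eqref{eq:chain}.

For (ii), let $M$ be any regular shape.
Then
\begin{align*}
\tr(MRMR)&\le\|M\|^2\|\Pi R\Pi\|_F^2\\
&=(q-1)\|M\|^2\tr(M_0RM_0R).
\end{align*}
Corollary~\ref{cor:ssbm} therefore gives
\begin{equation}
\label{eq:upper}
K(M,\lambda)\le K_q\big((q-1)\|M\|^2\lambda\big).
\end{equation}
A flat shape has $(q-1)\|M\|^2=1$, which proves (ii).

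For (iii), we first prove a claim: \emph{if some $a>0$ attains $K_q(\lambda)$, and $K(M,\lambda)=K_q(\lambda)$, then $M$ is flat.}

Under these assumptions, Eq.~\eqref{eq:chain} is a chain of equalities.
Thus $R_m$ maximizes $F$, we have $a=\lambda m$, and $Mu=0$ by Eq.~\eqref{eq:key}.
Set $S'=\lambda MR_mM=aM^2$.
The function $F$ cannot increase from $R_m$ toward any admissible $R$.
Differentiating its quadratic term and using the convexity of $\Phi$, we get
\begin{equation*}
\tfrac12\tr[S'(R-R_m)]\le\Phi(R)-\Phi(R_m).
\end{equation*}
Take $R=R(S')$ and apply Eq.~\eqref{eq:trial}.
The result is
\begin{equation*}
\iota(S')-\tfrac12\tr[S'(I-R_m)]\ge\Phi(R_m).
\end{equation*}
So $S'$ attains the supremum that defines $\Phi(R_m)$, as does $S_a$.
Both matrices annihilate $u$, and strict concavity forces $S'=S_a$.
This says that $M$ is flat, and proves the claim.

Now let $M$ be not flat.
If $\lambda>\lambda_q$, or if $\lambda=\lambda_q<q-1$, some $a>0$ attains $K_q(\lambda)$, and the claim gives $K(M,\lambda)>K_q(\lambda)$.
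There remains the case $\lambda=\lambda_q=q-1$.
If $M$ is not regular, then $\lambda_c(M)=0$.
If it is regular, then $\|M\|^2>1/(q-1)$, and Eq.~\eqref{eq:KS} gives $\lambda_c(M)<q-1$.
In every case $K(M,\lambda_q)>0$, and continuity gives $\lambda_c(M)<\lambda_q$.
\end{proof}

The SSBM is therefore a hardest model of its class.
For $q\ge3$ it shares this position with a continuum of others, since every symmetric orthogonal map of $u^\perp$ gives a flat shape.
By Eq.~\eqref{eq:Kn}, these shapes also have the \emph{largest} mutual information between network and partition: hiding the partition costs them the most.

Equations~\eqref{eq:KS} and \eqref{eq:upper} also bracket the limit of every regular shape:
\begin{equation}
\frac{\lambda_q}{q-1}\,\|M\|^{-2}\le\lambda_c(M)\le\min\{\lambda_q,\|M\|^{-2}\}.
\end{equation}
In particular, no regular shape falls further below its own KS bound, in ratio, than the SSBM does.

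\subsection{Interpretation of the threshold $\avgL=1/2n$}

The threshold of Ref.~\cite{Young} corresponds to $\lambda=1$.
It turns out to be a lower bound for a large family.
Call $M$ \emph{block-transitive} if the permutations that commute with it can send any block to any other.
Rings, tori, and uniform hierarchies of blocks are examples.

\begin{thm}
\label{thm:transitive}
In the large-degree limit, every block-transitive shape has $\lambda_c(M)\ge1$.
The bound is attained for every even $q$.
\end{thm}

\begin{proof}
A block-transitive shape is regular.
Let $m$ be the largest eigenvalue of $\Pi R^*\Pi$ on $u^\perp$, let $P$ project on its eigenspace there, and put $S=mP/\tr P$.
By Theorem~\ref{thm:largest}, $S$ commutes with a transitive group, so its diagonal is constant.
Hence $x_r^\T Sx_r=m$ for all $r$.
Any posterior covariance $C$ then satisfies
\begin{equation*}
\tr(CSCS)\le[\tr(CS)]^2\le m^2.
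\end{equation*}
Integrating Eq.~\eqref{eq:deriv} from $0$ to $S$ gives $\iota(S)\ge m/2-m^2/4$.
Since $\tr[S(I-R^*)]=m-m^2$, Eq.~\eqref{eq:Phi} yields $\Phi(R^*)\ge m^2/4$.
On the other hand, $\tr(MR^*MR^*)\le m^2$.
Therefore $K(M,\lambda)\le(\lambda-1)m^2/4$, which proves the bound.

For even $q$, take $M=vv^\T$, where $v\perp u$ has entries $\pm1/\sqrt q$.
This shape is block-transitive, and Eq.~\eqref{eq:KS} gives $\lambda_c\le1$.
\end{proof}

Regularity alone would not suffice.
If $M=vv^\T$ with $v\propto\Pi e_1$, the network depends only on which nodes lie in block 1.
Then $I(\sigma;G)\le nh(1/q)$, so $\lambda_c\le4h(1/q)$, which tends to zero with $1/q$.

\section{Case study: General modular graphs}
\label{sec:case}

In a general modular graph model \cite{KK,Young}, one has $p_{rs}=p_{\rm out}+\Delta W_{rs}$, where $W$ is a nonconstant symmetric matrix of zeros and ones.
If $\beta$ is the fraction of ones, the shape is proportional to $\pm(W-\beta\mathbf{11}^\T)$.
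The average detectability depends on $W$ only through $\beta$.

\subsection{Hardest arrangements}

The shape is regular when all rows of $W$ have the same sum.
In that case $(W-\beta\mathbf{11}^\T)^2=W^2-\beta^2q\mathbf{11}^\T$.
This is a multiple of $\Pi$ exactly when the off-diagonal entries of $W^2$ are all equal.
Theorem~\ref{thm:hardest} thus takes a combinatorial form.

\begin{cor}
In the large-degree limit, a general modular graph model with $q$ equiprobable blocks has $\lambda_c=\lambda_q$ if and only if $W$ is the incidence matrix of a symmetric 2-design: all rows have the same number of ones, and all pairs of rows share the same number of ones.
\end{cor}

We allow the trivial designs, such as $W=I$, which is the SSBM.
For other examples, fix a prime $\ell$ and an integer $j\ge3$.
Index the blocks by the one-dimensional subspaces of $\mathbb F_\ell^j$, and set $W_{rs}=1$ when $r$ and $s$ are orthogonal.
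Each row describes a hyperplane, and two distinct hyperplanes meet in codimension two.
So this \emph{projective model} is flat, with
\begin{equation}
\label{eq:proj}
q=\frac{\ell^j-1}{\ell-1},\qquad\beta=\frac{\ell^{j-1}-1}{\ell^j-1}<\frac1\ell .
\end{equation}

For instance, the Fano plane ($q=7$, $\beta=3/7$) has exactly the detectability limit of the seven-block SSBM.
A ring of seven blocks, each paired with itself and its two neighbors, has the same $\beta$ and a strictly lower limit.

\subsection{Typical arrangements}

Designs are rare.
When $q$ is large, however, most arrangements have nearly the same evidence.

\begin{prop}
\label{prop:typical}
Suppose that any two rows of $M$ are at squared distance at least $2(1-\varepsilon)/q$, with $0\le\varepsilon\le1$.
Then, in the large-degree limit,
\begin{equation*}
0\le K(M,\lambda)-\Big(\frac\lambda4-\log q\Big)_+\le\frac{\varepsilon\lambda}4+\sqrt\lambda+\log2 .
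\end{equation*}
\end{prop}

The proof is in Appendix~\ref{app:typical}.
If the entries $W_{rs}$, $r\le s$, are independent Bernoulli variables with a fixed mean in $(0,1)$, Hoeffding's inequality gives the hypothesis with $\varepsilon=O(\sqrt{\log q/q})$, with probability tending to one as $q\to\infty$.
For such arrangements and $\lambda=O(\log q)$, the value of $\avgL$ determines the evidence up to $O(\sqrt{\log q})$.
This concerns the size of $K$, and not the point where it first becomes positive.

\subsection{Bounded degree}
\label{sec:sparse}

Now let $p_{rs}=c_{rs}/n$, with a fixed matrix $c$ whose rows all have mean $d$.
Every block has mean degree $d$, and we label the class by
\begin{equation}
\label{eq:sparselambda}
\lambda:=\lim_{n\to\infty}2n\avgL=\frac2{q^2}\sum_{r,s}c_{rs}\log\frac{c_{rs}}d .
\end{equation}
Here the tie between flat shapes can break, and the SSBM can be far from hardest.

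\begin{thm}
\label{thm:sparse}
Let $0<\varepsilon<1$.
There are infinitely many $q$, each with a degree $d=O_\varepsilon(\log q)$, for which the following hold among models with $q$ equiprobable blocks of mean degree $d$.
\begin{enumerate}
\item[(i)] Some projective model with $\lambda\ge(4-\varepsilon)\log q$ is undetectable.
\item[(ii)] Every SSBM with $\lambda\ge(2+\varepsilon)\log q$ is detectable.
One of these has the same $\lambda$ as the model in (i).
\item[(iii)] Every model with $\lambda>4\log q$ is detectable.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sparse}.
The SSBM places its signal in a few very large entries of $c$.
Each block then contains a small subgraph with more edges than nodes, and this gives the block away.
The projective model spreads the same $\avgL$ over many entries.
By (iii), it is close to the hardest possible.
There is no conflict with Theorem~\ref{thm:hardest}, where the degree diverges at fixed $q$.

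\section{Conclusion}
\label{sec:conclusion}

For equiprobable blocks at large degree, the conjecture that the SSBM is hardest holds once models are compared at equal $\avgL$.
The property responsible is a flat spectrum, which the SSBM shares with the symmetric designs.
At bounded degree a flat spectrum is no longer enough, and the conjecture fails.

Three questions remain.
First, we have not proved that unequal block sizes cannot produce a harder model.
Our argument would extend if the equiprobable regular simplex maximized the mutual information of the Gaussian channel among all $q$-point inputs of a given total variance, with arbitrary probabilities.
We were unable to establish this inequality.
Second, we do not know the hardest model at given finite $q$ and $d$.
Third, our comparison ignores terms of order $o(n)$ in $D(\mathbb P\|\mathbb Q)$, and these may order the shapes differently in small networks.

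\appendix

\section{Connection with Gaussian matrix estimation}
\label{app:gauss}

The result we use from Refs.~\cite{Reeves,CMX}, specialized to our labels and normalization, is the following.
Let $M$ be symmetric, not necessarily definite, and let
\begin{equation*}
Y_{ij}=\sqrt{\lambda/n}\;x_{\sigma_i}^\T Mx_{\sigma_j}+g_{ij},\qquad i<j,
\end{equation*}
with independent standard Gaussian $g_{ij}$.
Then, for every $S\succeq0$,
\begin{equation*}
\frac\lambda4+\frac{\tr S}2-\frac{I(\sigma;Y,y^S)}n
\to\sup_{R\succeq0}\Big\{F(R)+\frac{\tr(SR)}2\Big\}.
\end{equation*}
Those papers observe all ordered pairs, which here means strength $\lambda/2$ for each.
The two conventions differ only by the diagonal entries, which carry $O(1)$ information.

To pass from $Y$ to $G$, we repeat the usual universality argument \cite{DAM,LKZ,RMV}.
Replace the edge indicators by the $Y_{ij}$ one pair at a time.
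At the step for $(i,j)$, let $\mathcal O$ collect all other observations, including $y^S$, and let $V=\E\,\mathrm{Var}(qM_{\sigma_i\sigma_j}\mid\mathcal O)$.
On the range of the $p_{rs}$ we have $h''=-(1+o(1))/[\rho(1-\rho)]$.
Hence the edge indicator adds information $\lambda V/2n+o(1/n)$ to $\mathcal O$.
So does $Y_{ij}$, by the scalar version of Eq.~\eqref{eq:deriv}.
The errors are uniform, so the $\binom n2$ replacements change the mutual information by $o(n)$.
Equation~\eqref{eq:var} follows.

\section{Detailed proofs}

\subsection{Proof of Proposition~\ref{prop:threshold}}
\label{app:threshold}

Expand $D(\mathbb P\|\mathbb Q)$ by the chain rule over pairs of nodes.
Bound each binary divergence by $(p-\rho)^2/[\rho(1-\rho)]$, and use Jensen's inequality to condition on all of $G$.
If $\tau$ is drawn from the posterior, this gives
\begin{align*}
K_n&\le\frac{\lambda q^2}2\,\E\big(\E[M_{\sigma_1\sigma_2}\mid G]^2\big)\\
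&=\frac{\lambda q^2}2\,\E\tr(\Omega^\T M\Omega M)+O(1/n).
\end{align*}
Write $\Omega=\Pi\Omega+uu^\T\Omega$.
Since $u^\T Mu=0$, the trace is $O(\|\Pi\Omega\|_F)$.
Thus $\liminf K_n>0$ implies detectability.
This step needs only that the coefficient $\lambda$ in Eq.~\eqref{eq:model} stay bounded, so it also holds at bounded degree.

Now let $\lambda<\lambda_c$ and $R\in\mathcal R$.
Since $K$ vanishes at both $\lambda$ and $\lambda_c$,
\begin{equation*}
\frac\lambda4\tr(MRMR)=\Phi(R)\ge\frac{\lambda_c}4\tr(MRMR)\ge0,
\end{equation*}
so $\Phi(R)=0$.
But $\Phi(R)\ge\tr(S_aR)/2-\psi(a)$ and $\psi(a)=O(a^2)$, so $\tr(\Pi R)=0$.
Equation~\eqref{eq:danskin} then gives $K[t\Pi]=o(t)$.

Suppose that the model were detectable.
For some estimator and some $\delta>0$, we would have $\Pr(\|\Pi\Omega\|_F\ge\delta)\ge\delta$ for all large $n$.
Consider
\begin{equation*}
T=\frac1n\sum_iy_i^{t\Pi}e_{\tau_i}^\T=\sqrt{tq}\,\Pi\Omega+N.
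\end{equation*}
Given $\tau$, the entries of $N$ are centered Gaussians of variance at most $1/n$.
The event $\|T\|_F\ge\delta\sqrt t/2$ therefore has probability at least $\delta-o(1)$.
Under $\mathbb Q$ and pure noise, its probability is at most $2q^2\exp(-nt\delta^2/8q^2)$.
Data processing yields $K[t\Pi]\ge t\delta^3/8q^2$ for every $t>0$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}
\label{app:typical}

The lower bound is Eq.~\eqref{eq:entropy}.
For the upper bound, take $S=\lambda M^2/2$ in Eq.~\eqref{eq:Phi}.
Since $R\preceq I$ implies $\tr(MRMR)\le\tr(M^2R)$, we get $K\le\lambda/4-\iota(S)$.

If $\mu$ denotes the posterior law of a label, then
\begin{equation*}
\tr(CA)=\tfrac12\sum_{r,s}\mu_r\mu_s\,(x_r-x_s)^\T A(x_r-x_s).
\end{equation*}
By Eq.~\eqref{eq:deriv}, $\iota$ is thus nondecreasing in the quantities $(x_r-x_s)^\T S(x_r-x_s)$, $r\ne s$.
These are at least $(1-\varepsilon)\lambda$ for our $S$, and equal to $2\kappa$ for $S_a$.
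Hence $\iota(S)$ is at least the expression \eqref{eq:simplex} with $\kappa=(1-\varepsilon)\lambda/2$.
Jensen's inequality over $g_2,\dots,g_q$ gives
\begin{align*}
\iota(S)&\ge\log q-\E\log\big(1+qe^{-\kappa/2-\sqrt\kappa g_1}\big)\\
&\ge\min\{\log q,\kappa/2\}-\log2-\sqrt\kappa,
\end{align*}
and the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{app:sparse}

Fix a prime $\ell>8/\varepsilon$.
Take $q$ and $\beta$ from Eq.~\eqref{eq:proj} with $j$ large, and set $d=2(\ell-2)\log q$.

\emph{(i)}
We use Theorem~2 of Banks, Moore, Neeman, and Netrapalli \cite{BMNN}.
Let $\alpha$ range over the nonuniform laws on pairs of labels that have uniform marginals.
Put $X=\alpha-\mathbf{11}^\T/q^2$, and let $D(\alpha)$ be the divergence of $\alpha$ from the uniform law.
With $A=c-d\mathbf{11}^\T$, the theorem says that the model is undetectable if
\begin{equation*}
\sup_\alpha\frac{\tr(AXAX^\T)}{2d\,D(\alpha)}<1 .
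\end{equation*}
Their measure of correlation is the largest sum, along a permutation, of the centered matrix $\Omega$.
By Birkhoff's theorem it is comparable to $\|\Pi\Omega\|_F$, up to $o(1)$.
They also show, in their Sec.~4 and following Achlioptas and Naor \cite{AN}, that
\begin{equation*}
D(\alpha)\ge\frac{q^2\log(q-1)}{q-1}\|X\|_F^2 .
\end{equation*}
It is therefore enough that $\|A\|^2<2dq^2\log(q-1)/(q-1)$.

Take $c_{rs}=d(1-W_{rs})/(1-\beta)$, with $W$ the projective matrix.
By flatness,
\begin{equation*}
\|A\|^2=\frac{\|A\|_F^2}{q-1}=\frac{d^2q^2}{q-1}\,\frac\beta{1-\beta}.
\end{equation*}
The condition becomes $d\beta/(1-\beta)<2\log(q-1)$.
It holds for large $j$, because $\beta/(1-\beta)<1/(\ell-1)$.
Moreover $\lambda=-2d\log(1-\beta)\ge2d\beta$, and $\beta\to1/\ell$ as $j\to\infty$.
So $\lambda\ge(4-\varepsilon)\log q$ for large $j$.

\emph{(ii)}
An SSBM of degree $d$ has $c_{\rm in}=qb$ and $c_{\rm out}=q(d-b)/(q-1)$, where $b\in[0,d]$ is the mean degree within a block.
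By Eq.~\eqref{eq:sparselambda},
\begin{equation*}
\lambda=2b\log\frac{qb}d+2(d-b)\log\frac{q(d-b)}{(q-1)d}.
\end{equation*}
This takes every value in $[0,2d\log q]$, including the value in (i).
It is also at most $2b\log q+2d/(q-1)$.
For large $j$, the hypothesis $\lambda\ge(2+\varepsilon)\log q$ thus forces $b\ge1+\varepsilon/3$.

We search for small dense subgraphs, a device used for testing in Ref.~\cite{VAC}.
Block 1 has $(1+o(1))n/q$ nodes and contains a random graph of mean degree $1+\varepsilon/3+o(1)$.
The giant component of that graph has linear size, and its edges outnumber its nodes by a linear amount \cite{JLR}.
So there is $\delta>0$, depending only on $\varepsilon$, such that with high probability some set $U$ of nodes satisfies
\begin{equation}
\label{eq:dense}
\delta n/q\le|U|\le2n/q,\qquad e(U)\ge(1+\delta)|U|,
\end{equation}
where $e(U)$ counts the edges within $U$.
The estimator finds any such set, gives it label 1, and gives all other nodes label 2.

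Condition on $\sigma$.
Call a set of $k$ nodes \emph{mixed} if it has at most $2k/q$ nodes in each block.
A mixed set spans at most $2dk^2/n$ edges on average.
By the Chernoff and union bounds, the probability that some mixed set of size $k$ satisfies Eq.~\eqref{eq:dense} is at most
\begin{equation*}
\Big(\frac{en}k\Big)^k\Big(\frac{2edk}n\Big)^{(1+\delta)k}
\le\Big[e(2ed)^{1+\delta}\Big(\frac2q\Big)^{\delta}\Big]^k .
\end{equation*}
Since $d=O(\log q)$, the bracket is below $1/2$ for large $j$.
The sum over $k\ge\delta n/q$ then vanishes as $n\to\infty$.
With high probability the chosen set is therefore not mixed, and some entry of $\Pi\Omega$ exceeds $|U|/qn\ge\delta/q^2$.

\emph{(iii)}
Equation~\eqref{eq:Kn} gives $\liminf K_n\ge\lambda/4-\log q>0$.
The first part of Appendix~\ref{app:threshold} then shows that the model is detectable. \qed

\end{document}
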